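# The Memory Cost of Adapting to Online Distribution Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner facing distribution shifts should be accurate at every round, almost as if it had been told when the last shift occurred. The black-box method of Baby et al. (2025) pursues this goal with $O(\log T)$ copies of a base learner and a growing store of hold-out data. We prove that the logarithmic overhead is necessary for every algorithm, black-box or not. There is a classification problem that takes $\Theta(d^2)$ bits of memory on i.i.d. data, but $\Theta(d^2\log T)$ bits if the same rate must be retained, up to a constant, after one unannounced shift. More generally, we determine the optimal overhead, up to an absolute constant, for every prescribed tail bound on the instantaneous regret. The lower bound is unconditional. It is matched by a black-box meta-algorithm that stores no examples.

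## 1 Introduction

A deployed classifier, such as a spam filter, sees its data change at moments that nobody announces. After a large change, a few fresh examples suffice to improve on the old model. After a subtle change, many are needed. The standard remedy is to run one learner for each of $\log T$ geometrically spaced "attention spans" and to select among them. When the learner is a large model, this factor can decide whether the method is affordable.

> **Framework 1: Online classification with bounded memory.** In each round $t=1,\dots,T$:
> 1. The learner outputs a classifier $h_t$ from its memory state.
> 2. An independent example $z_t=(x_t,y_t)\sim\mathcal D_t$ is revealed.
> 3. The learner updates its state, and the example is discarded.

The AWE algorithm of Baby et al. (2025) follows this design for an arbitrary online learner (OL). Its distinctive target is the *instantaneous* regret, which is the accuracy lost at each individual round. This raises a basic question. Does the factor $\log T$ belong to the design, or to the problem? Counting copies cannot settle it, because an algorithm might compress its learners or share their state.

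Suppose that the OL has regret of order $\sqrt{d/n}$ after $n$ i.i.d. examples. We ask for regret $C\sqrt{d/r}$ whenever the last $r$ rounds have been stationary. Our contributions are as follows.

- We prove a memory lower bound for all algorithms, with no restriction on computation (Theorem 3). It covers every dependence of $C$ on the failure probability $\delta$.
- We give a meta-algorithm, SPAR, that works with any OL and matches the bound (Theorem 1).
- Together these determine the memory overhead of adaptation (Corollary 4). Some cases are listed below.

| Guarantee at each round | Optimal overhead, up to constants |
|---|---|
| constant $C$, any $\delta\in[1/T,1/4]$ | $\log T$ |
| $\delta=1/T$ | $\log T/\log C$ |
| $\delta=1/4$ | $1+\log T/C^2$ |
| $C=\sqrt{\log T}$, $\delta=1/\log T$ | $\log\log T/\log\log\log T$ |
| in expectation | $\log T/C^2+\log(\log T/\log C)$ |

**Notes on key technical novelties.**

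**a) Learning requires carrying information through time.** Known bounds for parity learning show that the memory must be large. We show that, however large it is, $\Omega(d^2)$ bits of recently acquired information must be carried across an entire block of time (Lemma 7).

**b) Attention spans cannot share memory.** We assign each time interval a *load*, based on the pointwise mutual information between the states at its ends. The information needed at a short time scale sits on top of the load from longer scales (Lemma 9). Binomial moments of the load then give the full trade-off.

**c) Validation without stored data.** SPAR opens fewer new instances when many are already running. It compares models on fresh data over shrinking windows, so a slow, outdated instance cannot undo the work of a fast one.

## 2 Related Work

Pools of $O(\log T)$ restarted learners underlie the methods of Hazan and Seshadhri (2009) and Daniely et al. (2015). György et al. (2012) and Lu and Hazan (2022) trade pool size against cumulative regret. The latter use $O(\epsilon^{-1}\log\log T)$ learners and lose a factor $|I|^{\epsilon/2}$ on an interval $I$. Their impossibility results concern a particular regret recursion, rather than all algorithms. Guarantees for the current round are studied by Mazzetto and Upfal (2023), Han et al. (2024) and Baby et al. (2025), all of whom keep past data.

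Two ingredients of SPAR have precedents. Random multi-scale scheduling of a black box is used by Wei and Luo (2021). Replacing a model only when fresh data favor its rival is used in monotone learning (Bousquet et al., 2022).

Raz (2016) proved that learning parities needs $\Omega(d^2)$ bits or exponentially many examples. Garg et al. (2021) treat noisy labels. Lemma 7 adapts the truncation and high-moment progress measure of Raz (2017) and Garg et al. (2018), replacing their bound on the number of states by a bound on the information carried.

Summing information over time scales appears in data structure lower bounds (Pătraşcu and Demaine, 2006) and in the coin problem (Braverman et al., 2020). Datar et al. (2002) prove a logarithmic overhead for counting in sliding windows on worst-case inputs. Chen et al. (2022) prove memory bounds for continual learners that must remain accurate on all past tasks. Our learner only needs to be accurate on the present one. To our knowledge, no earlier work determines the memory needed to control instantaneous regret under shifts.

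## 3 Problem Setting

We write $\log$ for $\log_2$. The horizon is $T=2^H$, and $H$ exceeds a sufficiently large absolute constant. The distributions $\mathcal D_t$ are fixed in advance. For a class $\mathcal H$, let
$$\mathrm{Acc}_t(h)=\Pr_{(x,y)\sim\mathcal D_t}[h(x)=y],\qquad \mathrm{Err}(t)=\sup_{h\in\mathcal H}\mathrm{Acc}_t(h)-\mathrm{Acc}_t(h_t).$$
A pair $(t,r)$ with $1\le r<t\le T$ is *stationary* if $\mathcal D_{t-r}=\dots=\mathcal D_t$. "Time $t$" is the moment after round $t$, and $(a,e]$ denotes rounds $a+1,\dots,e$.

**Memory.** An algorithm uses $s$ bits if it has states $V_t\in\{0,1\}^s$ as follows. The state $V_0$ is fixed. The state $V_t$ is an arbitrary randomized function of $(t,V_{t-1},z_t)$, using fresh coins. The classifier $h_{t+1}$ is an arbitrary function of $(t,V_t)$, and need not lie in $\mathcal H$.

**Guarantees.** A *profile* is a nonincreasing function $C:[1/T,1/4]\to[25,\infty]$. Fix a family of distributions with complexity parameter $d$. An algorithm *meets* the profile if
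$$\Pr\Big[\mathrm{Err}(t)>C(\delta)\sqrt{d/r}\Big]\le\delta \tag{1}$$
for every sequence from the family, every stationary $(t,r)$ and every $\delta\in[1/T,1/4]$. The value $C(\delta)=\infty$ imposes no requirement at that $\delta$.

**Depth of a profile.** Set $\delta_0=1/4$ and iterate
$$\rho_n=\max\Big\{1,\ \frac{n\,C(\delta_{n-1})^2}{H}\Big\},\qquad \delta_n=\frac{\delta_{n-1}}{\rho_n}. \tag{2}$$
The *depth* $N=N(C)$ is the first $n$ with $\delta_n<1/T$. The ratios $\rho_n$ are nondecreasing. Since $\rho_n\ge2$ for $n\ge H$, we have $N\le2H$.

Informally, $\delta_n$ is the fraction of time during which $n$ learners must run at once. We will show that $N$ is the optimal memory overhead.

## 4 Algorithm

SPAR (Sparse Periodic Attention Runs) takes an OL and a profile. It always predicts with a stored classifier called the *champion*, which is initially the output of the untrained OL. From time to time it opens a *run*, which trains a challenger and tests it.

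### 4.1 Sparse multi-resolution schedule

For each length $\ell\in\{4,8,\dots,T/2\}$, the *candidate* of index $i\ge0$ is the interval $(2i\ell,(2i+1)\ell]$, provided it lies within the horizon. Any two candidates are nested or disjoint, and they have different right endpoints.

Let $Q(\delta)$ be the largest power of two not exceeding $(C(\delta)/25)^2$. If $(C(\delta)/25)^2>T$, set $Q(\delta)=\infty$ instead. Define periods
$$q_k=Q(\delta_{\lfloor k/4000\rfloor})\ \text{ for }0\le k<4000N,\qquad q_k=\infty\ \text{ for }k\ge4000N.$$
Draw independent offsets $u_\ell$ uniformly from $\{0,\dots,T-1\}$.

Suppose the candidate of length $\ell$ and index $i$ begins while $k$ runs are open. SPAR opens a run on it if and only if $q_k<\infty$ and $i\equiv u_\ell\pmod{q_k}$. Candidates that begin together are considered longest first. Thus the $k$ open runs are exactly the runs that strictly contain the candidate. The schedule is independent of the data.

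### 4.2 Validation by shrinking duels

A *duel* of length $b$ evaluates two frozen classifiers, a holder and an opponent, on $b$ fresh examples. The opponent becomes the holder if its empirical accuracy is higher by more than $\theta_b=3\sqrt{H/b}$.

> **Algorithm 1: A run on $(e-\ell,e]$.**
> 1. Train a fresh OL instance on the first $\ell/2$ rounds. Keep its final classifier $f$ and discard the instance.
> 2. Let the holder be a copy of the champion at time $e-\ell/2$.
> 3. For $b=\ell/4,\ell/8,\dots,1$, hold a duel on $(e-2b,e-b]$. The first opponent is $f$. Each later opponent is a copy of the champion at time $e-2b$.
> 4. At time $e$, before any other action at that time, make the holder the champion and close the run.

## 5 Theory

All proofs are in Appendix B. The first result makes no assumption on the OL.

**Theorem 1 (Black-box upper bound).** *SPAR never has more than $4000N(C)$ open runs. Each run stores either one OL instance, or two classifiers and a counter. Apart from these, SPAR stores the champion and $O(H^2)$ bits.*

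*Let $\delta\in[1/T,1/4]$, and let $(t,r)$ be stationary with $r\ge12Q(\delta)$. There is an integer $n$ with $r/(12Q(\delta))<n\le r$ such that, for every $\epsilon$,*
$$\Pr\Big[\mathrm{Err}(t)>\epsilon+30\sqrt{H/n}\Big]\le\frac{2\delta}3+\Pr\Big[\sup_{h\in\mathcal H}\mathrm{Acc}_t(h)-\mathrm{Acc}_t(f_n)>\epsilon\Big],$$
*where $f_n$ is the output of the OL on $n$ i.i.d. examples from $\mathcal D_t$.*

**The hard family.** Let $H^2\le d\le\sqrt T$. A covariate is $x=(J,\xi)$, where $\xi$ is uniform on $\mathbb F_2^d$. Independently, $J=j$ with probability $2^{-j}$ for $1\le j\le H$, and $J=0$ otherwise. The class $\mathcal H$ consists of the parities $x\mapsto\xi\cdot\sigma$ for $\sigma\in\mathbb F_2^d$. The family $\mathcal F_d$ contains the following distributions.

- Under $\mathcal D^0$, the label is an independent fair bit.
- Under $\mathcal D^{j,\sigma}$, for $1\le j\le H$, the label equals $\xi\cdot\sigma$ with probability $(1+\beta)/2$. Here $\beta=1$ if $J=j$, and $\beta=2^{-j/2}$ otherwise.

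**Proposition 2 (Stationary learning).** *There is an OL that uses $O(d^2)$ bits, outputs parities, and has the following guarantee. After any $n\le T$ i.i.d. examples from any member of $\mathcal F_d$, its regret is at most $4\sqrt{d/n}$ with probability at least $1-T^{-2}$.*

**Theorem 3 (Unconditional lower bound).** *Let $C$ be a profile with $C(1/4)\le T^{1/8}$. Every algorithm that meets $C$ on $\mathcal F_d$ uses $\Omega(d^2N(C))$ bits. This holds even if (1) is required only for sequences with at most one shift.*

**Corollary 4 (The cost of adaptation).** *For every profile with $C(1/4)\le T^{1/8}$, the least memory needed to meet it on $\mathcal F_d$ is $\Theta(d^2N(C))$. In particular, for a number $100\le C\le T^{1/10}$:*

*(a) For a single $\delta\in[1/T,1/4]$, achieving $\mathrm{Err}(t)\le C\sqrt{d/r}$ with probability $1-\delta$ at each stationary pair takes*
$$\Theta\left(d^2\Big[1+\frac{\log T}{C^2}+\frac{\ln(1/\delta)}{\ln\big(2+C^2\ln(1/\delta)/\log T\big)}\Big]\right)\text{ bits.}$$

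*(b) Achieving $\mathbb E\,\mathrm{Err}(t)\le C\sqrt{d/r}$ at each stationary pair takes*
$$\Theta\left(d^2\Big[\frac{\log T}{C^2}+\log\frac{\log T}{\log C}\Big]\right)\text{ bits.}$$

All implied constants are absolute.

**Remark 5.** The benchmark $\sqrt{d/r}$ is optimal for $r\ge d$, even with unlimited memory and a known shift time. This is Lemma 7 with $p=0$ and $R=1$. If shifts were announced, restarting the learner of Proposition 2 would attain it with $O(d^2)$ bits. The factor $N(C)$ is therefore the price of not being told.

**Remark 6.** AWE receives data in batches. Theorem 3 also holds for batches whose size is a power of two at most $\sqrt T$, with $T$ and $r$ counting examples. One restricts all times in its proof to batch boundaries. Thus, for constant $C$, no compression or sharing of state can reduce a logarithmic pool to $o(\log T)$ times the memory of one learner in general.

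## 6 Conclusion and Future Work

Keeping the stationary rate at every round costs a factor $\Theta(\log T)$ in memory in the worst case. Weaker guarantees cost the depth of their profile, and a black-box method is optimal throughout. It remains open which natural model classes pay the full overhead, and how the trade-off changes when labels are scarce.

## Appendix A: Limitations and Further Discussion

The lower bound concerns one family of problems. It rules out better general-purpose reductions, but particular problems can be cheaper. It bounds memory and says nothing about running time. The upper bound assumes a known horizon and a stationary recent past, while the earlier past is arbitrary. The constants are very large and have not been optimized, and we make no empirical claims.

## Appendix B: Omitted Technical Details

### B.1 Proof of Theorem 1

The memory bounds follow from the construction. Fix $\delta,t,r$ and put $Q=Q(\delta)$. Let $\ell\ge4$ be the largest power of two at most $r/(3Q)$, and let $n=\ell/2$.

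**A suitable run is opened.** The stretch $(t-1-r,t-1]$ has at least $(2Q+1)\ell$ rounds. It therefore contains a candidate of length $\ell$ whose index is congruent to $u_\ell$ modulo $Q$. Condition on $u_\ell$, and let $I_0$ be the first such candidate.

Let $\nu\in[1,N]$ be the first index with $\delta_\nu<\delta$. For $k<4000\nu$, the period $q_k$ divides $Q$. Hence $I_0$ is opened unless at least $4000\nu$ runs strictly contain it.

At most one candidate of each length contains $I_0$, and the offsets are independent. Also $1/Q(\cdot)\le1250/C(\cdot)^2$. A union bound over the lengths of the $4000\nu$ outermost runs bounds the probability that $I_0$ is not opened by
$$\binom H{4000\nu}\prod_{k<4000\nu}\frac1{q_k}\le\prod_{i=1}^{\nu}\Big(\frac{1250\,\mathrm e}{4000}\cdot\frac H{\nu\,C(\delta_{i-1})^2}\Big)^{4000}.$$
Since $\delta_\nu<\delta_0$, recursion (2) gives $\nu C(1/4)^2>H$. So $H/(\nu C(\delta_{i-1})^2)\le1/\rho_i$ for all $i\le\nu$. The bound is thus at most $0.85^{4000}\,\delta_\nu/\delta_0\le\delta/3$.

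**The duels are accurate.** There are at most $T^2$ duels, and the contestants of each are fixed before it begins. By Hoeffding's inequality, with probability at least $1-2T^2\mathrm e^{-9H/2}\ge1-\delta/3$, every duel inside the stretch estimates the difference in $\mathrm{Acc}_t$ to within its threshold $\theta_b$. On this event, such a duel never lowers the holder's accuracy, and its winner is within $2\theta_b$ of the better contestant.

**The champion stays good.** Assume both events hold. Let $f$ be the classifier trained in $I_0$. Let $I_1\subset I_2\subset\cdots$ be the runs that strictly contain $I_0$ and end by time $t-1$. Write $e_i$ for the right endpoint of $I_i$, and set
$$\alpha_0=\mathrm{Acc}_t(f)-2\theta_{\ell/4},\qquad\alpha_{i+1}=\alpha_i-2\theta_{|I_i|/2}.$$
We claim that the champion has accuracy at least $\alpha_i$ at all times in $[e_i,e_{i+1})$, or in $[e_i,t-1]$ for the last $i$. We use induction on time. The claim holds at time $e_0$, because $f$ took part in the first duel of $I_0$.

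Consider a run that ends after $e_i$ within this range. It does not contain $I_i$, so it starts at or after $e_i$. Its first holder therefore has accuracy at least $\alpha_i$, and so does the champion it installs.

Now consider $I_{i+1}$. The endpoints $e_i<e_{i+1}$ are both multiples of $|I_i|$. So the duel of $I_{i+1}$ with length $|I_i|/2$ starts at time $e_{i+1}-|I_i|\ge e_i$. The champion at that time takes part, as holder or as opponent. Hence $I_{i+1}$ installs a champion of accuracy at least $\alpha_{i+1}$. This proves the claim.

Since $|I_i|\ge2^i\ell$, the total loss relative to $f$ is at most $2\theta_{\ell/4}\sum_{i\ge0}2^{-i/2}\le30\sqrt{H/n}$. Given any schedule that opens $I_0$, the classifier $f$ has the law of $f_n$. ∎

### B.2 Proof of Proposition 2

The learner works in phases $i=1,2,\dots$ of length $8d2^i$. In phase $i$ it stores only the first $3d$ examples with $J=i$. If it obtains $3d$ of them and exactly one parity fits them all, it outputs that parity from then on. Until then it outputs the zero parity.

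Under $\mathcal D^0$ all classifiers have regret zero. Consider $\mathcal D^{j,\sigma}$. In a phase $i<j$, the stored labels have $\beta\le1/2$, so some parity fits with probability at most $2^d(3/4)^{3d}$. Phase $j$ obtains $3d$ noiseless examples except with probability $\mathrm e^{-d}$. They determine $\sigma$ except with probability $2^{-2d}$. These probabilities sum to at most $T^{-2}$.

Phase $j$ ends by round $16d2^j$, after which the regret is zero. For $n\le16d2^j$, every parity has regret at most $\mathbb E\beta/2\le2^{-j/2}\le4\sqrt{d/n}$. ∎

### B.3 A forgetful algorithm misses the shift

Fix an algorithm with $s$ bits. In B.3–B.5, $\mathbb P$ and $\mathbb E$ refer to the stream in which every round has distribution $\mathcal D^0$. Under this law $(V_t)$ is a Markov chain. For $0\le a\le b<T$, define the random variable
$$\iota(a,b)=\log\frac{\mathbb P(V_b\mid V_a)}{\mathbb P(V_b)},$$
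where both probabilities are evaluated at the realized states. Note that $\iota(0,b)=0$. Put
$$m=d^2/400,\qquad c_0=2^{-110},\qquad c_1=\sqrt{c_0/32}.$$

A *window* $(p,\ell,R)$ consists of $R$ blocks with endpoints $t_i=p+i\ell$, where $p\ge0$ and $t_R<T$. It is *forgetful* if
$$\iota(t_{i-1},t_i)\le\iota(p,t_i)+m\quad\text{for all }1\le i\le R.$$

**Lemma 7.** *Let $\ell\ge d$. There are $j$ and $\sigma$ such that, on the stream that switches from $\mathcal D^0$ to $\mathcal D^{j,\sigma}$ after round $p$,*
$$\Pr\Big[\mathrm{Err}(t_R+1)>c_1\sqrt{d/\ell}\Big]\ge\mathbb P\big[(p,\ell,R)\text{ is forgetful}\big]-1/T.$$

*Proof.* Let $j$ be the least integer with $2^j\ge\ell/(c_0d)$. Then $1\le j\le H$, and $\gamma=2^{-j/2}$ satisfies $\gamma/4>c_1\sqrt{d/\ell}$. We prove the bound on average over $\sigma$. The law of $V_p$ is the same for all these streams, so we condition on $V_p$ throughout.

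Put $A=2^{d/50}\ge T^4$. For functions of $\sigma$, the inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ are those of $L^2$ under the uniform distribution.

**Likelihood ratios.** For an example $z$, let $\chi_z(\sigma)=(-1)^{y+\xi\cdot\sigma}$. The likelihood ratio of $\mathcal D^{j,\sigma}$ to $\mathcal D^0$ is $1+\beta\chi_z(\sigma)$. Let $L_Z(\sigma)$ be the product of these ratios over a block $Z$. By orthogonality of parities, $\mathbb E[L_Z(\sigma)L_Z(\sigma')]=1$ for $\sigma\ne\sigma'$.

For an integer $1\le n\le100$, the odd terms of the binomial expansion vanish, so
$$\mathbb E(1+\beta\chi_z(\sigma))^n\le1+2^n\,\mathbb E\beta^2\le1+2^{101-j}.$$
Since $\ell2^{-j}\le c_0d$, the likelihood ratio of any prefix of a block has $n$-th moment at most $A$.

Call a block *bad* if the ratio of some prefix exceeds $A$ for some $\sigma$. Markov's inequality gives $\mathbb P[\text{bad}]\le T2^dA^{-99}\le A^{-48}$. Let $\tilde L_Z$ equal $0$ on bad blocks and $L_Z$ otherwise. For any function $0\le\psi\le A^4$, two applications of Cauchy–Schwarz give
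$$\mathbb E\,|\langle\psi,\tilde L_Z-1\rangle|\le\sqrt{2^{-d}A^8\cdot A}+A^4\sqrt{A\cdot A^{-48}}\le1/A. \tag{3}$$
The first term bounds $\mathbb E|\langle\psi,L_Z-1\rangle|$, using that the $L_Z(\sigma)$ are uncorrelated. The second accounts for bad blocks.

**The killed process.** Let $\nu_i$ be the law of $V_{t_i}$ under $\mathbb P$, given $V_p$. Kill the computation if, in block $i$, it makes a transition $u\to w$ whose transition probability under $\mathbb P$ exceeds $2^m\nu_i(w)$. Under $\mathbb P$, it survives exactly when the window is forgetful.

Let $P_i(w\mid u,Z)$ be the killed transition rule, and put $\bar P_i(u,w)=\mathbb E P_i(w\mid u,Z)$. Then
$$\bar P_i(u,w)\le2^m\nu_i(w). \tag{4}$$
Let $\mu_i(w)$ be the $\mathbb P$-probability of being alive in state $w$ at time $t_i$. We omit states of mass zero, and treat states at different times as distinct.

Start with $\psi=1$ at the initial state. For a state $w$ at time $t_i$, define the functions
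$$\psi'_w=\frac1{\mu_i(w)}\sum_u\mu_{i-1}(u)\,\psi_u\,\mathbb E\big[P_i(w\mid u,Z)\tilde L_Z\big],\qquad\psi_w=\min\{\psi'_w,A^4\}.$$
Thus $\psi'_w$ is a weighted average of the functions $\psi_u\tilde L_Z$. By induction, $\mu_i(w)\psi_w(\sigma)$ is at most the probability of reaching $w$ when the data in the window follow $\mathcal D^{j,\sigma}$.

**Step 1: progress in any fixed direction is rare.** We claim that, for every $g\ge0$ with $\|g\|\le1$ and every $i$,
$$\sum_w\mu_i(w)\max\{1,\langle\psi_w,g\rangle\}^{d/2}\le2. \tag{5}$$
The sum equals $1$ for $i=0$. By Jensen's inequality, the sum at step $i$ is at most
$$\sum_u\mu_{i-1}(u)\,\mathbb E\max\{1,\langle\psi_u\tilde L_Z,g\rangle\}^{d/2}.$$

Fix $u$ and reveal $Z$ one example at a time. Let $F$ be $\psi_ug$ times the likelihood ratio of the current prefix. Set $F$ to zero permanently once that ratio exceeds $A$ for some $\sigma$. Then $F\ge0$ and $\|F\|\le A^5$.

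The next example $z$ raises $\langle F,1\rangle$ by at most $|\langle F,\chi_z\rangle|$, which is at most $\langle F,1\rangle$. Orthogonality gives $\mathbb E\langle F,\chi_z\rangle^2=2^{-d}\|F\|^2\le A^{-40}$. So the increase exceeds $1/A$ with probability at most $A^{-38}$. Each example therefore multiplies the expectation of $\max\{1,\langle F,1\rangle\}^{d/2}$ by at most
$$(1+1/A)^{d/2}+2^{d/2}A^{-38}\le\mathrm e^{d/A}.$$
The window has fewer than $T$ examples, and $\mathrm e^{dT/A}\le2$. This proves (5).

**Step 2: truncation loses little.** Let $\bar\psi_w=\mu_i(w)^{-1}\sum_u\mu_{i-1}(u)\bar P_i(u,w)\psi_u$, so that $\psi'_w\le A\bar\psi_w$. If $\bar\psi_w\neq0$, take $g=\bar\psi_w/\|\bar\psi_w\|$. Jensen's inequality, (4) and (5) give
$$\mu_i(w)\|\bar\psi_w\|^{d/2}\le\sum_u\mu_{i-1}(u)\bar P_i(u,w)\langle\psi_u,g\rangle^{d/2}\le2^{m+1}\nu_i(w).$$
The right side sums to at most $2^{m+1}$, however many states there are. By Hölder's inequality, $\sum_w\mu_i(w)\|\bar\psi_w\|^2\le2^{4(m+1)/d}\le A$. Consequently
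$$\sum_w\mu_i(w)\langle\psi'_w-\psi_w,1\rangle\le A^{-4}\sum_w\mu_i(w)\|\psi'_w\|^2\le1/A. \tag{6}$$

**Step 3: conclusion.** Let $\Delta_i=\sum_w\mu_i(w)(1-\langle\psi_w,1\rangle)_+$, so that $\Delta_0=0$. Jensen's inequality, (3) and (6) give $\Delta_i\le\Delta_{i-1}+2/A$. Hence $\Delta_R\le2T/A$.

Under $\mathcal D^{j,\sigma}$, the regret of a classifier $h$ is $\mathbb E[\beta\,\mathbf 1\{h(x)\ne\xi\cdot\sigma\}]$, and $\beta\ge\gamma$. If this regret is below $\gamma/4$, then $(-1)^{h(x)}$ has correlation above $1/2$ with $(-1)^{\xi\cdot\sigma}$. By Bessel's inequality, this happens for at most four values of $\sigma$.

Each final state determines one classifier. Averaged over $\sigma$, the probability of regret at least $\gamma/4$ is therefore at least
$$\sum_w\mu_R(w)\big(\langle\psi_w,1\rangle-4A^42^{-d}\big)\ge\sum_w\mu_R(w)-\Delta_R-4A^{-46}\ge\sum_w\mu_R(w)-1/T.$$
Averaging over $V_p$ finishes the proof. ∎

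### B.4 The load of an interval

**Lemma 8.** *Let $\kappa=6H$. There is an event $\mathcal G$ with $\mathbb P[\mathcal G]\ge1-1/T$ on which, for all $0\le a\le b\le c\le e<T$:*

1. $\iota(a,e)\le s+\kappa$;
2. $\iota(a,e)\le\iota(b,c)+\kappa$;
3. $\iota(b,e)-\iota(a,e)\le\iota(b,c)-\iota(a,c)+\kappa$.

*Proof.* Write each inequality as $X\le\kappa$. It suffices to show that $\mathbb E2^X\le1$, since Markov's inequality then bounds the total failure probability by $3T^42^{-\kappa}\le1/T$.

For item 1, $\mathbb E2^{\iota(a,e)}\le\mathbb E[1/\mathbb P(V_e)]\le2^s$.

For items 2 and 3, expand the expectation over states $(v_a,v_b,v_c,v_e)$ of positive joint probability. The factor $\mathbb P(v_c\mid v_b)$ cancels. What remains is, respectively,
$$\sum\mathbb P(v_a,v_b)\,\mathbb P(v_e\mid v_a)\,\frac{\mathbb P(v_c)\mathbb P(v_e\mid v_c)}{\mathbb P(v_e)}\quad\text{and}\quad\sum\mathbb P(v_a,v_b)\,\mathbb P(v_e\mid v_b)\,\frac{\mathbb P(v_c\mid v_a)\mathbb P(v_e\mid v_c)}{\mathbb P(v_e\mid v_a)}.$$
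Each fraction sums over $v_c$ to at most $1$. The other factors then also sum to at most $1$. ∎

Define the *load* of the interval $[a,b]$ by
$$\Lambda(a,b)=\frac2m\max\{\iota(a',b'):0\le a'\le a,\ b\le b'<T\},$$
and set $\Lambda(a,b)=0$ for $a<0$. The load is nonnegative, and shrinking an interval cannot decrease it. On $\mathcal G$,
$$\Lambda\le k:=\lceil2(s+\kappa)/m\rceil,\qquad0\le\Lambda-2\iota/m\le\zeta:=2\kappa/m. \tag{7}$$
Since $d\ge H^2$ and $H$ is large, we have $4\zeta H^2\le1$.

**Lemma 9.** *Suppose that $\mathcal G$ holds and the window $(p,\ell,R)$ is not forgetful. Let $W=2$ if $R\le H^2$, and $W=R$ otherwise. Put $\lambda=\Lambda(p,t_R)$. For every convex nondecreasing function $\Psi$ on $[0,\infty)$,*
$$\sum_{i=1}^R\Big[\Psi\big(\Lambda(t_i-\ell,t_i)\big)-\Psi\big(\Lambda(t_i-W\ell,t_i)\big)\Big]\ge\Psi(\lambda+1)-\Psi(\lambda).$$

*Proof.* Every term is nonnegative. Choose $i$ with $\iota(t_{i-1},t_i)>\iota(p,t_i)+m$, and put $y_l=\Lambda(t_l,t_i)$ for $0\le l<i$. Then $\lambda\le y_0\le\dots\le y_{i-1}$. By (7), $y_{i-1}-y_0\ge2-\zeta$.

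If $R>H^2$, the $i$-th term alone is at least $\Psi(y_{i-1})-\Psi(y_0)$. By convexity this is at least $\Psi(\lambda+1)-\Psi(\lambda)$.

Now let $R\le H^2$. For $1\le l<i$, put
$$a_l=\Lambda(t_{l-1},t_{l+1}),\qquad b_l=\Lambda(t_l,t_{l+1})-a_l\ge0.$$
Monotonicity gives $a_l\ge y_{l-1}$. Item 3 of Lemma 8 and (7) give $b_l\ge y_l-y_{l-1}-3\zeta$.

Let $S_0=0$ and $S_l=S_{l-1}+\min\{b_l,\,y_l-y_{l-1}\}$. Then
$$\lambda+S_{l-1}\le y_{l-1}\le a_l,\qquad S_{i-1}\ge2-\zeta-3\zeta R\ge1.$$
The term of index $l+1$ equals $\Psi(a_l+b_l)-\Psi(a_l)$. By convexity and monotonicity, it is at least $\Psi(\lambda+S_l)-\Psi(\lambda+S_{l-1})$. Summing over $l$ proves the lemma. ∎

### B.5 Proof of Theorem 3

Suppose the algorithm meets $C$ on sequences with at most one shift. For $\eta\in[1/T,1/4]$ with $C(\eta)<\infty$, let $R(\eta)$ be the least power of two that is at least $(C(\eta)/c_1)^2$. Thus $R(\eta)\le c_2C(\eta)^2$, where $c_2=2/c_1^2$.

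Apply Lemma 7 and (1) with $r=R(\eta)\ell$. Every window $(p,\ell,R(\eta))$ with $\ell\ge d$ then satisfies
$$\mathbb P[\text{forgetful}\mid\mathcal G]\le\frac{\eta+1/T}{1-1/T}\le\min\{4\eta,1/3\}. \tag{8}$$

**Step 1: reduction to a bound on $k$.** Take $p=0$, $\eta=1/4$ and a power of two $\ell\in[\sqrt T,2\sqrt T]$. This window fits in the horizon because $C(1/4)\le T^{1/8}$. By (8), on some outcome in $\mathcal G$ it is not forgetful.

Item 2 of Lemma 8 with $a=0$ shows that $\iota\ge-\kappa$ on $\mathcal G$. Together with item 1, this gives $s\ge m-2\kappa\ge m/2$. Hence $k\le6s/m$, and it suffices to prove $N=O(k)$.

**Step 2: binomial moments.** Let $\Psi_n$ be the piecewise linear interpolation of $x\mapsto\binom xn$ on the nonnegative integers. It is convex and nondecreasing. Pascal's rule gives $\Psi_{n+1}(x+1)-\Psi_{n+1}(x)=\Psi_n(x)$ for all real $x\ge0$. Define
$$M_n(\ell)=\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\Psi_n(\Lambda(t-\ell,t))\mid\mathcal G\big].$$
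This quantity is nonnegative and nonincreasing in $\ell$. We have $M_0=1$, and (7) gives $M_1\le k$ and $M_{k+1}=0$.

Let $R=R(\eta)$, let $W$ be as in Lemma 9, and let $\sqrt T\le\ell\le T/(4R)$. Apply Lemma 9 with $\Psi_{n+1}$ to every window $(p,\ell,R)$. Sum over $p$, divide by $T$ and take expectations given $\mathcal G$. Each time occurs as some $t_i$ for at most $R$ values of $p$, so
$$R\big(M_{n+1}(\ell)-M_{n+1}(W\ell)\big)\ge M_n(R\ell)-\tfrac14\mathbf 1\{n=0\}-\tbinom kn\min\{4\eta,\tfrac13\}. \tag{9}$$
The second term on the right accounts for the times $t<R\ell$, which end no window and have $\Lambda(t-R\ell,t)=0$. The third accounts for forgetful windows, using (8).

**Step 3: the mean load.** We show that
$$k\ge\frac H{12c_2C(1/4)^2}. \tag{10}$$
This is trivial if $C(1/4)^2>H$. Otherwise $R=R(1/4)\le H^2$, so $W=2$. With $n=0$ and $\eta=1/4$, inequality (9) gives $M_1(\ell)-M_1(2\ell)\ge1/(3R)$. There are at least $H/4$ powers of two in $[\sqrt T,T/(4R)]$. Summing over them gives $k\ge H/(12R)$, which implies (10).

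**Step 4: the tail of the load.** If $k>H/1000$, we are done because $N\le2H$. Otherwise let $B=\lceil24c_2\rceil+100$, and suppose for contradiction that $N>B(2k+1)$.

For $0\le i\le k+1$, put $n_i=B(k+i)$ and $\eta_i=\delta_{n_i}$. Then $\eta_i\ge1/T$. For $i\le k$, put $\omega_i=\rho_{n_i+1}$, which is finite, and $R_i=R(\eta_i)$.

By (10), $\rho_n\ge2$ whenever $n\ge24c_2k$. Together with (2) and the monotonicity of $\rho_n$, this yields
$$\eta_0\le2^{-k-4},\qquad\omega_i\ge2,\qquad R_i\le H\omega_i/k,\qquad\eta_{i+1}\le\eta_i\,\omega_i^{-B}. \tag{11}$$
In particular, $\sum_{i\le k}\log\omega_i\le H/B$.

Let $b=\lceil H/(100k)\rceil$, $\ell_0=T/4$ and $\ell_{i+1}=\ell_i/(2^bR_i)$. Since $k\le H/1000$,
$$\sum_{i=0}^k(b+\log R_i)\le\frac H{25}+2k\log\frac Hk+\frac HB\le\frac H4.$$
So all the $\ell_i$ are powers of two and are at least $\sqrt T$. We prove by induction that
$$M_i(\ell_i)\ge2^{k+4}\eta_i\qquad(0\le i\le k+1). \tag{12}$$

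The case $i=0$ follows from (11). Assume (12) for some $i\le k$, and apply (9) with $n=i$ and $\eta=\eta_i$. For every $\ell\in[\ell_{i+1},\ell_i/R_i]$, its right side is at least $M_i(\ell_i)/2$. There are two cases.

- If $R_i\le H^2$, then $W=2$. Sum (9) over the $b$ lengths $\ell_{i+1},2\ell_{i+1},\dots,2^{b-1}\ell_{i+1}$. This gives $M_{i+1}(\ell_{i+1})\ge bM_i(\ell_i)/(2R_i)\ge M_i(\ell_i)/(200\omega_i)$.
- If $R_i>H^2$, then (11) gives $\omega_i>H$ and $R_i\le\omega_i^2$. One application of (9) gives $M_{i+1}(\ell_{i+1})\ge M_i(\ell_i)/(2\omega_i^2)$.

In both cases, $M_{i+1}(\ell_{i+1})\ge\omega_i^{-B}M_i(\ell_i)\ge2^{k+4}\eta_{i+1}$. This proves (12).

Taking $i=k+1$ contradicts $M_{k+1}=0$. Hence $N=O(k)$, and $s\ge mk/6=\Omega(d^2N)$. ∎

### B.6 Proof of Corollary 4

The lower bound is Theorem 3. For the upper bound, run SPAR with the OL of Proposition 2. This uses $O(d^2N)$ bits.

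If $r<12Q(\delta)$, then $C(\delta)\sqrt{d/r}\ge1$ and (1) is trivial. Otherwise, by Theorem 1, with probability at least $1-2\delta/3-T^{-2}\ge1-\delta$,
$$\mathrm{Err}(t)\le4\sqrt{d/n}+30\sqrt{H/n}\le7\sqrt{12Q(\delta)d/r}\le C(\delta)\sqrt{d/r}.$$
It remains to evaluate the depth in the two special cases.

**(a)** Take the profile equal to $C$ on $[\delta,1/4]$ and to $\infty$ below $\delta$. Put $\lambda=H/C^2$ and $L=\ln(1/\delta)$. Then $N\in\{n^*,n^*+1\}$, where $n^*$ is the first $n$ with
$$\Sigma_n:=\sum_{i\le n}\ln_+(i/\lambda)>L-\ln4.$$
Here $\ln_+=\max\{\ln,0\}$. We have $\frac n2\ln_+\frac n{2\lambda}\le\Sigma_n\le n\ln_+\frac n\lambda$.

For the lower bound, note that $n^*\ge\max\{1,\lambda\}$. Moreover, either $n^*>L$ or $n^*\ln(2+L/\lambda)>L-\ln4$.

For the upper bound, let $n\ge4(\lambda+L/\ln(2+L/\lambda))$. Then $n/(2\lambda)\ge\sqrt{2+L/\lambda}$, so $\Sigma_n\ge L$. Hence $N=\Theta(1+\lambda+L/\ln(2+L/\lambda))$.

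**(b)** By Markov's inequality, the bound in expectation implies the profile $C/\delta$. Conversely, the profile $(C/4)\delta^{-1/2}$ implies the bound in expectation. Indeed, integrating quantiles gives $\mathbb E\,\mathrm{Err}(t)\le\frac58C\sqrt{d/r}+1/T$.

Both profiles have the form $C'\delta^{-a}$, with $C'\in\{C,C/4\}$ and $a\in\{1,1/2\}$. The numbers $e_n=\log(1/\delta_n)$ satisfy $e_0=2$ and
$$e_n=\max\{e_{n-1},\ (1+2a)e_{n-1}+\log(nC'^2/H)\}.$$
The depth $N$ is the first $n$ with $e_n>H$.

We have $e_n=2$ for $n\le H/(16C'^2)$. Since $N\le2H$, we also have $e_n\le3e_{n-1}+\log(2C'^2)$, so $e_n=O(3^n\log C)$. These two facts give $N=\Omega(H/C^2+\log(H/\log C))$.

In the other direction, $e_n\ge2e_{n-1}$ once $n\ge H/C'^2$. If $C'\ge H$, then $e_1\ge\log C'$. If $C'<H$, then $\log H\le2\log(H/\log C')$. In either case, $N=O(H/C^2+\log(H/\log C))$. ∎
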